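# Graph-Valued Regression beyond the Alignment Threshold: Optimal sample size in a Gaussian model with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many unlabelled networks are needed to learn a linear regression in Graph Space, in a high-noise model with Gaussian covariates, coefficients and errors. The networks are undirected, with $n$ nodes and weights on both nodes and edges. The signal has unit variance per entry. The noise variance $\sigma^2$ is known, is at most polynomial in $n$, and exceeds the graph matching threshold $n/(4\log n)$ by at least a constant factor. For $p=n^{\alpha+o(1)}$ covariates, with $0<\alpha<1$ and $2/\alpha$ not an integer, the sample size needed to reduce the average prediction error by any fixed factor has exact order

$$n^2\,p\,\sigma^{2D},\qquad D=\lfloor 2/\alpha\rfloor+2 .$$

Increasing the number of covariates can therefore reduce the required sample size by a power of $n$. The lower bound applies to all estimators. The upper bound is attained by a polynomial-time algorithm that never aligns two graphs. In the same regime, intrinsic least squares is inconsistent, even at its global minimum.

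**Keywords:** Graph-valued regression; Unlabelled networks; Sample complexity; Orbit recovery; Tensor decomposition

---

In graph-valued regression the response is a network, often with no known correspondence between the nodes of different observations. Calissano, Feragen and Vantini [1] model such data by projecting a Euclidean linear model onto Graph Space, the quotient of adjacency matrices by node permutations [2]. Their Align All and Compute algorithm alternates graph matching with least squares, and they prove that it stops at a local minimum of the intrinsic residual sum of squares. This leaves open when the regression function can be learned, from how many networks, and whether graph matching is needed. Later work treats regression in general quotient spaces [3] and the certified computation of Fréchet means in orbit spaces [4].

The limits of alignment itself are well understood for Gaussian edge weights. A noisy graph can be matched to its unit-variance template up to noise variance $n/(4\log n)$ [5]. Beyond this level, even their dependence is undetectable [6]. The joint alignment of many graphs is studied in [7; 8]. In particular, Even and Ganassali [8] give evidence that it is computationally hard at much lower noise. Dan [9] finds the number of unaligned graphs needed for certain two-sample tests.

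The closest estimation results concern orbit recovery, where a single signal is observed under random group actions. In fixed dimension, the sample size grows as $\sigma^{2d}$, where $d$ is the number of moments that identify the orbit [10; 11]. For cyclic shifts in growing dimension, Romanov, Bendory and Ordentlich [12] find a transition at the alignment threshold and prove lower bounds beyond it. In shuffled regression, where a permutation acts across observations, moment estimators were proposed in [13], and the coefficients can be recoverable when the pairing is not [14]. To our knowledge, these works do not give the sample complexity of regression with unlabelled network responses.

We find this sample complexity up to constants, jointly in the number of nodes, the number of covariates and the noise, for the Gaussian model and parameter range stated in the abstract. The answer reflects a feature specific to regression. The mean of an invariant of degree $j$ is a polynomial in the $p$ covariates, so it carries about $p^j$ numbers instead of one. There are about $n^2p$ unknown coefficients, and $D$ is the first degree at which $p^j$ exceeds $n^2p$. We prove that this count is decisive for both statistical and computational purposes.

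Several ingredients come from earlier work. Comparing the numbers of moments and parameters is a standard guide in orbit recovery [11]. Orthogonal expansions of likelihood ratios for unlabelled graphs appear in [15], and our lower bound uses the testing theorem of [6]. Extracting tensors from a regression by Gaussian integration by parts follows [16]. Our recovery of the node coefficients adapts the lifting, truncation and rounding scheme of Hopkins, Schramm and Shi [17], which builds on [18; 19]. The new steps are a bound on the information left in one network once the low-degree moments are known, valid down to the alignment threshold, and an estimator of the edge coefficients that meets this bound.

Section 1 sets up the model. Section 2 gives the estimator and the main theorem. Section 3 examines the dependence on the covariates and on the noise, and Section 4 concludes. Proofs are in the appendices.

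## 1 Graph Space and the Regression Model

Let $X$ be the space of real symmetric $n\times n$ matrices. As in [1], diagonal entries are node attributes and off-diagonal entries are edge attributes. We identify $X$ with Euclidean $\mathbb R^N$, $N=n(n+1)/2$, through the coordinates $x_e=x_{ij}$, $i\le j$. The group $T$ of node permutations acts on $X$, and Graph Space $X/T$ has the metric

$$d_{X/T}([x],[y])=\min_{t\in T}|tx-y| .$$

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

**Definition 1 (Gaussian Regression Model).** Let $B\in\mathbb R^{N\times p}$ have independent $N(0,1/p)$ entries, and denote its rows by $\beta_e$. Given $B$, the sample consists of $k$ independent copies of $(s,[x])$, where

$$x=Bs+\sigma z,\qquad s\sim N(0,I_p),\quad z\sim N(0,I_N),$$

and $s,z,B$ are independent. The noise level $\sigma$ is known.

The regression function $s\mapsto[Bs]$ is a generalized geodesic subspace in the sense of [1]. Each entry of $Bs$ has variance one, whatever the value of $p$.

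**Definition 2 (Sample Complexity).** The risk of a possibly randomized estimator $\hat f:\mathbb R^p\to X/T$ is

$$\mathcal R(\hat f)=\frac1N\,\mathbb E\,d^2_{X/T}\big(\hat f(s),[Bs]\big),$$

where the expectation is over $B$, the sample and a new covariate $s$. For $0<\varepsilon<1$, let $k^*(\varepsilon)$ be the least $k$ for which some estimator has risk at most $\varepsilon$.

Predicting the zero graph has risk $1$. We denote the *alignment threshold* by

$$\sigma_c^2=\frac{n}{4\log n}.$$

## 2 Regression without Alignment

Fix $\alpha\in(0,1)$ with $2/\alpha\notin\mathbb Z$, and set

$$D=\lfloor2/\alpha\rfloor+2,\qquad m=\lfloor D/2\rfloor,\qquad b=m-1,\qquad a=D-2-b .$$

Thus $D\ge4$ and $a\ge b\ge1$.

### 2.1 From invariants on $X/T$ to tensors of coefficients

The estimator sees each network through four numbers. With $\bar\sigma^2=\sigma^2+1$, they are

$$S_1=\sum_i\big(x_{ii}^{2m}-(2m-1)!!\,\bar\sigma^{2m}\big),\qquad S_2=\sum_i x_{ii}^{2m-1},$$

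$$S_3=\sum_{i\ne j}x_{ii}^a\,x_{jj}^b\,(x_{ij}^2-\bar\sigma^2),\qquad S_4=\sum_{i\ne j}x_{ii}^a\,x_{jj}^b\,x_{ij}.$$

Each depends only on $[x]$.

Fix an integer $L\ge2m+2$ and choose $L$ disjoint blocks of $q=\lfloor p/L\rfloor$ covariates. Let $s^l,\beta_e^l\in\mathbb R^q$ be the $l$-th blocks of $s,\beta_e$, multiplied by $\sqrt{p/q}$. The $\beta_e^l$ are independent $N(0,I_q/q)$ vectors. Write $u_i^l=\beta_{ii}^l$ for the node coefficients.

For distinct blocks $l_1,\dots,l_r$, Gaussian integration by parts gives

$$\mathbb E\big[x_{e_1}\cdots x_{e_r}\;s^{l_1}\otimes\cdots\otimes s^{l_r}\,\big|\,B\big]=\sum_{\pi}\beta_{e_{\pi(1)}}^{l_1}\otimes\cdots\otimes\beta_{e_{\pi(r)}}^{l_r},\tag{1}$$

where $\pi$ runs over the permutations of $\{1,\dots,r\}$. Polynomials in $x$ of degree less than $r$ contribute zero. Hence $S_1$ gives access to the tensor $\sum_iu_i^1\otimes\cdots\otimes u_i^{2m}$.

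The components of this tensor serve as labels for the nodes. We use the labels of $i$ and $j$ to isolate $\beta_{ij}$ from $S_3$. The statistics $S_2$ and $S_4$ determine signs.

### 2.2 Estimation: a spectral algorithm

Split the sample into four equal batches, and let $\hat{\mathbb E}_r$ be the average over batch $r$. Put $A_1=\{1,\dots,m\}$ and $A_2=\{2,\dots,m+1\}$. The vectors $\mathbf e_r$ are standard basis vectors, and $C_0$ is a sufficiently large absolute constant.

---

**Algorithm 1: Spectral regression in Graph Space**

**Data:** the sample, $\sigma$, $D$ and $L$. **Result:** $\hat B\in\mathbb R^{N\times p}$.

1. Compute $\hat\Theta=\hat{\mathbb E}_1[S_1\,s^1\otimes\cdots\otimes s^{2m}]/(2m)!$. For $A=A_1,A_2$, let $\hat\Theta_A$ be its $q^m\times q^m$ flattening with row modes $A$. Let $\Pi_A$ project onto the $n$ leading left singular vectors of $\hat\Theta_A$.

2. Let the columns of $V$ be the $n$ leading left singular vectors of $(\Pi_{A_1}\otimes I_q)(I_q\otimes\Pi_{A_2})$. For $g\in\mathbb R^q$, put $V(g)=(I_{q^m}\otimes g^\top)V$. Let $P$ be the spectral projector of $\sum_rV(\mathbf e_r)V(\mathbf e_r)^\top$ for the interval $[0,4]$.

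3. Repeat the following $n^{C_0}$ times. Draw $g\sim N(0,I_q)$, take a leading right singular vector $\psi$ of $PV(g)$, and reshape $V\psi$ as a $q^m\times q$ matrix. If its squared operator norm is at least $0.9$, keep its leading left singular vector, unless this has inner product larger than $1/2$ in absolute value with one already kept. Keep at most $n$ vectors.

4. For each kept vector $\hat\chi_i$, let $v_i^1,\dots,v_i^{2m}\in\mathbb R^q$ be leading singular vectors of the one-mode flattenings of $\hat\chi_i\otimes\hat\Theta_{A_1}^\top\hat\chi_i$.

5. For each $i$ and $l\le2m$, let $\pi_{il}$ be the sign of $\hat{\mathbb E}_2\big[S_2\prod_{r\le 2m,\,r\ne l}\langle v_i^r,s^r\rangle\big]$. Then multiply each $v_i^l$ by $\pi_{il}\prod_{r\le2m}\pi_{ir}$.

6. For each pair $i<j$ of kept indices, put
$$\Psi_{ij}=\prod_{r\le a}\langle v_i^r,s^r\rangle\prod_{a<r\le D-2}\langle v_j^r,s^r\rangle .$$
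For each block $l>2m$, choose a different block $l'>2m$. Let $\hat y$ be a leading left singular vector of $\hat{\mathbb E}_3[S_3\Psi_{ij}\,s^l(s^{l'})^\top]$, and set
$$\hat\beta_{ij}^l=\operatorname{sign}\big\langle\hat{\mathbb E}_4[S_4\Psi_{ij}\,s^l],\hat y\big\rangle\,\hat y .$$

7. Return the matrix $\hat B$ with $\sqrt{q/p}\,\hat\beta_{ij}^l$ in block $l$ of row $ij$, and zeros in all remaining positions.

---

The next theorem shows that this procedure is optimal. It is proved in Appendices A and B. Running time counts real arithmetic operations and Gaussian draws, with the usual polynomial cost for a singular value decomposition.

**Theorem 1.** *Fix $\delta,\alpha\in(0,1)$ with $2/\alpha\notin\mathbb Z$, and let $D=\lfloor2/\alpha\rfloor+2$. In the model of Definition 1, let $n\to\infty$ and assume*

*i) $p=n^{\alpha+o(1)}$;*

*ii) $(1+\delta)\sigma_c^2\le\sigma^2\le n^{1/\delta}$.*

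*Then the following hold.*

*a) There is a constant $C$ such that, uniformly over $k$ and over all estimators,*

$$\mathcal R(\hat f)\ge\exp\Big(-\frac{Ck}{n^2p\,\sigma^{2D}}-o(1)\Big).$$

*b) For every $\varepsilon>0$ there are constants $L,\kappa$ such that, for large $n$ and $k=4\lceil\kappa n^2p\,\sigma^{2D}\rceil$, the output of Algorithm 1 satisfies*

$$\mathbb E\min_{t\in T}\|t\hat B-B\|_F^2\le\varepsilon N .$$

*In particular, $\hat f(s)=[\hat Bs]$ has risk at most $\varepsilon$. The running time is $O(kn^4)+n^{O(1)}$.*

*Consequently, for every fixed $\varepsilon\in(0,1)$,*

$$k^*(\varepsilon)\asymp n^2p\,\sigma^{2D},$$

*with constants depending only on $\alpha,\delta,\varepsilon$.*

*Remark 1.* Part b) recovers all the coefficient graphs up to one common permutation. Part a) holds even though the loss allows a different permutation for each prediction.

*Remark 2.* Besides ii), the proof of a) uses only that $D\ge3$ is a fixed integer, $p/\log n\to\infty$, and $p^{D-2}\log n=o(n^2)$.

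## 3 Case Studies

### 3.1 Increasing the number of covariates

Take $\sigma^2=n$ and $p=\lfloor n^\alpha\rfloor$. With labelled nodes, the sample complexity has order $p\sigma^2\asymp n^{1+\alpha}$, which increases with $\alpha$. Without labels, Theorem 1 gives an infinite sequence of steps, beginning as follows.

| Range of $\alpha$ | $D$ | Order of $k^*(\varepsilon)$ |
|---|---|---|
| $(2/3,\,1)$ | 4 | $n^{6+\alpha}$ |
| $(1/2,\,2/3)$ | 5 | $n^{7+\alpha}$ |
| $(2/5,\,1/2)$ | 6 | $n^{8+\alpha}$ |
| $(1/3,\,2/5)$ | 7 | $n^{9+\alpha}$ |

A model with $n^{0.45}$ covariates needs order $n^{8.45}$ networks. A model with $n^{0.7}$ covariates has more parameters and the same signal strength, but needs only order $n^{6.7}$.

If $p/\log n\to\infty$ and $p=n^{o(1)}$, Remark 2 applies with every $D$. Under ii), no polynomial sample size then improves on the zero predictor by a fixed factor.

### 3.2 Crossing the alignment threshold

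The lower limit on the noise in Theorem 1 is sharp, including the constant $4$. Above it, the least squares criterion of [1] does not recover the regression function. Both facts are proved in Appendix C.

**Proposition 2.** *Fix $\delta,\varepsilon\in(0,1)$, and let $n,p\to\infty$ in the model of Definition 1.*

*a) If $\sigma^2\le(1-\delta)\sigma_c^2$, then $k^*(\varepsilon)=O(n^2p)$.*

*b) Suppose $\sigma^2\ge(1+\delta)\sigma_c^2$ and $k/p\to\infty$. If $\tilde B$ is a global minimizer of $B'\mapsto\sum_{i\le k}d^2_{X/T}([x_i],[B's_i])$, then $s\mapsto[\tilde Bs]$ has risk at least $(1-o(1))(\sigma/\sigma_c-1)^2$.*

For $p$ as in Theorem 1, crossing $\sigma_c$ thus multiplies the sample complexity by at least $n^{D-o(1)}$.

## 4 Conclusion and Further Development

In the model studied here, polynomially many covariates make regression feasible beyond the alignment threshold. Four invariants of each network suffice to reach the optimal order of the sample size in polynomial time.

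The results are averages over Gaussian coefficients, in a model without intercept, and the estimator uses the node attributes. The exponent $C_0$ is large and has not been optimized, so we make no claim of practical efficiency. We have not determined the sample complexity when $2/\alpha$ is an integer or $\alpha\ge1$. The leading constant in Theorem 1 and the case of nonlinear basis functions also remain open.

## A Proof of Theorem 1 a)

Constants $c,C>0$ may depend on the fixed parameters. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. By ii), it is then smaller than every fixed power of $1/\sigma$. We use two published results.

**(F1)** Hypercontractivity [20]. A polynomial $F$ of degree at most $j$ in Gaussian variables satisfies $\|F\|_r\le(r-1)^{j/2}\|F\|_2$ for $r\ge2$.

**(F2)** Testing threshold [6, Theorem 1]. Let the pairs $(g_{ij},y_{ij})_{i<j}$ be independent standard bivariate normals with correlation $\rho$, and relabel the nodes of $y$ uniformly at random. If $\rho^2\le(4-\eta)\log n/n$ for fixed $\eta>0$, the resulting law is at total variation distance $o(1)$ from that of two independent arrays.

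Let $\gamma$ be the standard Gaussian measure on $X$. Let $\Lambda_\rho(g,\cdot)$ be the $\gamma$-density of $t(\rho g+\sqrt{1-\rho^2}\,z)$, with $t$ uniform in $T$. Explicitly,

$$\Lambda_\rho(g,y)=\frac{(1-\rho^2)^{-N/2}}{n!}\sum_{t\in T}\exp\frac{2\rho\langle tg,y\rangle-\rho^2|g|^2-\rho^2|y|^2}{2(1-\rho^2)}.\tag{2}$$

Norms of functions of $(g,y)$ refer to $\gamma\otimes\gamma$. Let $(\varphi_{j\nu})_\nu$ be an orthonormal basis of the $T$-invariant part of the $j$-th Hermite chaos. By Mehler's formula, the degree-$j$ component of $\Lambda_\rho$ in $y$ is

$$\Lambda_{\rho,j}(g,y)=\rho^j\sum_\nu\varphi_{j\nu}(g)\varphi_{j\nu}(y).$$

The number of indices $\nu$ equals the number of orbits of monomials of degree $j$. Each orbit contains a monomial supported on the first $\min(n,2j)$ nodes. For $j\ge1$ this number is therefore at most $\binom{2j^2+2j-1}{j}\le(11j)^j$, and

$$\|\Lambda_{\rho,j}\|_2^2\le(11j\rho^2)^j.\tag{3}$$

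Write $\Lambda_{\rho,<D}=\sum_{j<D}\Lambda_{\rho,j}$. The following lemma controls the remaining components.

**Lemma 3.** *Fix $\eta\in(0,1)$. Uniformly for $\rho^2\le(4-2\eta)\log n/n$, there is a decomposition*

$$\Lambda_\rho=\Lambda_{\rho,<D}+G+R$$

*in which $\|R\|_1$ is negligible and $\|G\|_2$ is at most $C\rho^D$ plus a negligible term.*

*Proof of Theorem 1 a).* We may give the estimator a uniformly random representative $tx$ of each $[x]$. Call this sample $\mathcal D$. For one observation, put

$$\omega=\frac s{|s|},\qquad g=\sqrt p\,B\omega,\qquad y=\frac{tx}{\sqrt{\sigma^2+|s|^2/p}},\qquad\rho^2=\frac{|s|^2/p}{\sigma^2+|s|^2/p}.$$

Given $s$, the vector $g$ has law $\gamma$. Given $(B,s)$, the vector $y$ has density $\Lambda_\rho(g,\cdot)$.

*Step 1: a summary of the low-degree moments.* For $j<D$, the functions $\omega\mapsto\varphi_{j\nu}(\sqrt pB\omega)$ are polynomials of degree less than $D$ on the unit sphere. Expand them in an orthonormal basis of such polynomials for the uniform probability measure. This gives $J\le Cp^{D-1}$ coefficients, whose second moments have sum $O(1)$.

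Let $W=W(B)$ consist of these coefficients rounded to multiples of $\sigma^{-D}J^{-1/2}$. Each rounded value is specified by an integer with second moment $n^{O(1)}$. Hence the entropy satisfies

$$H(W)\le Cp^{D-1}\log n.\tag{4}$$

Let $F_{W,s}(y)$ be obtained from $\Lambda_{\rho,<D}(g,y)$ by using the rounded coefficients. For every $B$ and $|s|$, the mean square of $F_{W,s}-\Lambda_{\rho,<D}$ over $\omega$ and $y\sim\gamma$ is at most $\sigma^{-2D}$.

*Step 2: the information in one observation.* First fix $|s|$ with $|s|^2/p\le1+\delta/2$. By ii), Lemma 3 applies, and $\rho\le2/\sigma$. In this step, integrals are over $B$, $\omega$ and an independent $y\sim\gamma$.

Put $M=\max(F_{W,s},1/2)$, and let $Q_{W,s}$ be the probability measure proportional to $M\gamma$. By (3) and (F1),

$$\mathbb E\big(\tfrac12-\Lambda_{\rho,<D}\big)_+^2\le\mathbb E\big(2|\Lambda_{\rho,<D}-1|\big)^{2D}\le C\rho^{2D}.$$

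Together with Step 1 and Lemma 3, this gives

$$\Lambda_\rho=M+G'+R,\qquad\|G'\|_2\le C\sigma^{-D},\qquad\|M\|_2\le C .$$

Since $\log u\le u-1$, the mean divergence $\mathbb E\,\mathrm{KL}(\Lambda_\rho\gamma\,\|\,Q_{W,s})$ is at most the integral of

$$\Xi=\Lambda_\rho\log(\Lambda_\rho/M)-\Lambda_\rho+M .$$

We have $\Xi\le(\Lambda_\rho-M)^2/M\le2(G'+R)^2$. Thus the set $\{|R|\le\sigma^{-D}\}$ contributes at most $C\sigma^{-2D}$.

Its complement $\mathcal E$ has negligible measure, by Markov's inequality. By Cauchy–Schwarz and the decomposition, $\int_{\mathcal E}M$ and $\int_{\mathcal E}\Lambda_\rho$ are also negligible. Moreover $\Xi\le\Lambda_\rho\log_+(2\Lambda_\rho)+M$. Formula (2) gives $\log_+(2\Lambda_\rho)\le C(N+|g|^2+|y|^2)$, so $\int\Lambda_\rho\log_+^2(2\Lambda_\rho)\le CN^2$. A further application of Cauchy–Schwarz shows that $\int_{\mathcal E}\Xi$ is negligible.

If $|s|^2/p>1+\delta/2$, take $Q_{W,s}=\gamma$. By convexity, the divergence averaged over $B$ is at most $\frac N2\log(1+|s|^2/(p\sigma^2))$. This event has probability at most $e^{-cp}$, so its contribution is negligible.

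The mean divergence is therefore at most $C\sigma^{-2D}$. Using the product of the measures $Q_{W,s_i}$ as a reference law, we obtain

$$I(B;\mathcal D)\le H(W)+I(B;\mathcal D\mid W)\le Cp^{D-1}\log n+Ck\sigma^{-2D}.\tag{5}$$

*Step 3: from information to prediction.* For any orthonormal basis $\omega_1,\dots,\omega_p$, the vectors $B\omega_r$ are independent. Hence $\sum_rI(B\omega_r;\mathcal D)\le I(B;\mathcal D)$. Averaging over bases, the mean of $I(B\omega;\mathcal D)$ over the sphere is at most $I(B;\mathcal D)/p$.

Fix a new covariate $s=|s|\omega$, and let $\hat x$ be a representative of $\hat f(s)$ nearest to $Bs$. It is determined by $\hat f(s)$ and an element of $T$. Thus $I(Bs;\hat x)\le I(B\omega;\mathcal D)+\log n!$. The Gaussian rate–distortion bound [21] gives

$$\mathbb E|\hat x-Bs|^2\ge N\,\frac{|s|^2}{p}\exp\Big(-\frac2N\big(I(B\omega;\mathcal D)+\log n!\big)\Big).$$

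Average over the independent variables $|s|$ and $\omega$, and apply Jensen's inequality and (5). Since $\log n!=o(N)$ and $p^{D-2}\log n=o(N)$, part a) follows. □

It remains to prove the lemma.

*Proof of Lemma 3.* Put $\rho_0^2=(4-\eta)\log n/n$ and $\Lambda=\Lambda_{\rho_0}$. Split

$$\Lambda=\Lambda'+\Lambda'',\qquad\Lambda''=\Lambda\,\mathbf 1\{\log\Lambda>n^{3/4}\}.$$

Subscripts will denote Hermite projections in $y$.

*The norm $\|\Lambda''\|_1$ is negligible.* It equals the probability that $\log\Lambda>n^{3/4}$ under the law with density $\Lambda$. By invariance, we may compute it with $(g,y)$ jointly Gaussian, with coordinatewise correlation $\rho_0$.

Let $\Lambda^{\rm off}$ be the likelihood ratio of the off-diagonal entries. The probability that $\Lambda^{\rm off}>2$ is at most twice the total variation distance in (F2), so it tends to zero. When both diagonals have norm at most $2\sqrt n$, formula (2) gives $\Lambda\le e^{C\rho_0n}\Lambda^{\rm off}$. Thus $\log\Lambda\le C\sqrt{n\log n}$ with probability $1-o(1)$.

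The convex set $\{|g|,|y|\le2\sqrt N\}$ has probability at least $1-2e^{-cN}$. On it, (2) shows that $\log\Lambda$ has Lipschitz constant at most $C\rho_0\sqrt N\le C\sqrt{n\log n}$. Extend it to the whole space with the same constant. The extension has median at most $C\sqrt{n\log n}$, and Gaussian concentration yields

$$\|\Lambda''\|_1\le2e^{-cN}+e^{-c\sqrt n/\log n}.$$

*The norm $\|\Lambda''_{\le K}\|_2$ is negligible for $K=\lceil n^{4/5}\rceil$.* Fix $g$, and let $F$ be a polynomial in $y$ of degree at most $K$ with $\|F\|_2=1$. For $1\le j\le2K$, apply Hölder's inequality with exponent $r=1+2K/j$, and then (F1):

$$\int\Lambda_jF^2\,d\gamma\le\|\Lambda_j(g,\cdot)\|_r\,\|F\|_{2r/(r-1)}^2\le\|\Lambda_j(g,\cdot)\|_2\Big(\frac{2K}j\Big)^{j/2}\Big(1+\frac jK\Big)^K .$$

Consequently

$$\int\Lambda F^2\,d\gamma\le\Gamma(g):=1+\sum_{j=1}^{2K}\|\Lambda_j(g,\cdot)\|_2\,(2K/j)^{j/2}e^j .$$

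By (3), $\|\Gamma\|_2\le1+\sum_{j\ge1}(22e^2K\rho_0^2)^{j/2}\le2$ for large $n$.

Put $w(g)=\int\Lambda''(g,y)\,d\gamma(y)\in[0,1]$. Since $0\le\Lambda''\le\Lambda$, we have $(\int\Lambda''F\,d\gamma)^2\le w(g)\Gamma(g)$. Take the supremum over $F$ and integrate over $g$:

$$\|\Lambda''_{\le K}\|_2^2\le\mathbb E[w\Gamma]\le2\|\Lambda''\|_1^{1/2}.$$

*The decomposition.* The ratio $\theta=\rho/\rho_0$ is bounded away from $1$. Let $\mathcal U_\theta$ be the Ornstein–Uhlenbeck operator in $y$. It multiplies the $j$-th chaos by $\theta^j$, contracts $L^1$, and maps $\Lambda$ to $\Lambda_\rho$. Set $R=\mathcal U_\theta\Lambda''$, which has negligible $L^1$ norm. Then

$$G=\sum_{j=D}^K\Lambda_{\rho,j}-\mathcal U_\theta\Lambda''_{\le K}+\mathcal U_\theta\Lambda'_{>K}.$$

The first term has $L^2$ norm at most $C\rho^D$, because consecutive bounds in (3) have ratio $O(K\rho^2)=o(1)$. The second has negligible norm, as just shown. The third has norm at most $\theta^K\exp(n^{3/4})$, which is also negligible. □

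## B Proof of Theorem 1 b)

We write $F\lesssim G$ for $F\le(\log n)^CG$. A scalar, vector or matrix is *small* if its norm is $O(n^{-c})$ for some $c>0$, uniformly in all indices. Since $D-2<2/\alpha<D-1$,

$$\frac1q,\qquad\frac{q^{m-1}}n,\qquad\frac n{q^m},\qquad\frac{n^2}{q^{D-1}}\qquad\text{are small.}\tag{6}$$

We repeatedly use Wedin's theorem: across a spectral gap bounded below, singular subspaces move by at most a constant times the norm of a perturbation. We also use two matrix inequalities.

**(F3)** Matrix series [22]. Let $M_r$ be fixed $d_1\times d_2$ matrices, and let $\xi_r$ be independent standard normals or uniform signs. Put $v=\max(\|\sum M_rM_r^\top\|,\|\sum M_r^\top M_r\|)$. Then

$$\mathbb P\Big(\Big\|\sum\xi_rM_r\Big\|\ge u\Big)\le(d_1+d_2)e^{-u^2/(2v)} .$$

**(F4)** Independent columns [23, Theorem 5.62]. Let $U$ have independent unit columns $y_1,\dots,y_n\in\mathbb R^d$, where $n\le d$ and $\mathbb Ey_iy_i^\top=I/d$. Put $\mu=\mathbb E\max_i\sum_{j\ne i}\langle y_i,y_j\rangle^2$. If $\mu\log n\le1$, then $\mathbb E\|U^\top U-I\|\le C\sqrt{\mu\log n}$.

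We first bound the four statistics. Given $s$ alone, the $x_e$ are independent $N(0,\bar\sigma^2+\Delta)$ variables, where $\Delta=|s|^2/p-1$ has every fixed $L^r$ norm of order $p^{-1/2}$. Centre $x_{ii}^{2m}$ in $S_1$, and $x_{ij}^2$ in $S_3$, at their conditional means. Centred terms belonging to distinct nodes, or to distinct edges, are orthogonal. This gives

$$\mathbb ES_1^2\le C(n\sigma^{4m}+n^2\sigma^{4m-4}),\qquad\mathbb ES_3^2\le C(n^2\sigma^{2D}+n^4\sigma^{2D-4}/p).$$

The terms of $S_2$ and $S_4$ are already centred. Using i) and ii), we find

$$\mathbb ES_1^2,\ \mathbb ES_2^2\le Cn\sigma^{2D},\qquad\mathbb ES_3^2\le Cn^2\sigma^{2D},\qquad\mathbb ES_4^2\le Cn^2\sigma^{2D-2}.\tag{7}$$

Fix $\varepsilon_0>0$. By Markov's inequality, there is an event $\mathcal B$ of probability at least $1-\varepsilon_0$ on which (7) holds conditionally on $B$, with a larger constant.

Below, a statement holds *typically* if the probability that $\mathcal B$ occurs and the statement fails is $o(1)$. The event $\mathcal B$ is used only to bound sampling errors. The symmetry arguments are made under the unconditioned law. We take $\kappa\ge1$.

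**Lemma 4.** *Typically, the vectors kept in Step 3 can be indexed by a set $\mathcal G$ of $n-o(n)$ true nodes so that, after Step 5, $v_i^l-u_i^l$ is small for all $i\in\mathcal G$ and $l\le2m$.*

**Lemma 5.** *There is a constant $C$, independent of $\kappa$, such that for sufficiently large fixed $\kappa$, typically*

$$|\hat\beta_{ij}^l-\beta_{ij}^l|\le C\kappa^{-1/2}+o(1)$$

*for all distinct $i,j\in\mathcal G$ and all $l>2m$.*

*Proof of Theorem 1 b).* Extend the indexing of Lemma 4 to a permutation $t$. Typically, the estimated entries contribute at most $C/\kappa+o(1)$ to $N^{-1}\|t\hat B-B\|_F^2$.

The omitted columns contribute at most $2m/L+o(1)$. There are $o(N)$ omitted rows, and with probability $1-o(1)$ every row of $B$ has norm at most $2$. These rows contribute $o(1)$.

The rows of $\hat B$ always have norm at most $1$. Hence the normalized loss is at most $2+2\|B\|_F^2/N$, which has $L^2$ norm at most $5$ for large $n$. The expected normalized loss is therefore at most

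$$C/\kappa+2m/L+5\sqrt{\varepsilon_0}+o(1).$$

Choose $L$ and $\varepsilon_0$, and then $\kappa$, to make this less than $\varepsilon$. The risk bound follows from $\mathbb E_s|t\hat Bs-Bs|^2=\|t\hat B-B\|_F^2$.

Finally, $q\le n$ and $q^m\le nq$, so updating the averages costs $O(n^4)$ per observation. All other steps involve $n^{O(1)}$ operations on matrices with at most $n^3$ rows and columns. □

The proofs of Lemmas 4 and 5 need two preliminary estimates. For $A\subseteq\{1,\dots,2m\}$, put $u_i^A=\bigotimes_{l\in A}u_i^l$, and let $U_A$ have columns $u_1^A,\dots,u_n^A$. An empty tensor product equals $1$.

**Lemma 6.** *With probability $1-o(1)$, the following hold for all $l,e,e',A$ and all nonnegative weights $(w_e)$:*

$$\big|\langle\beta_e^l,\beta_{e'}^l\rangle-\mathbf 1_{e=e'}\big|\lesssim q^{-1/2},\tag{8}$$

$$\Big\|\sum_ew_e\beta_e^l(\beta_e^l)^\top\Big\|\lesssim\max_ew_e+\frac1q\sum_ew_e,\tag{9}$$

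$$\|U_A\|^2\lesssim1+n/q^{|A|},\qquad U_A^\top U_A-I\ \text{ is small if }|A|\ge m.\tag{10}$$

*Proof.* Gaussian tail bounds and a union bound give (8).

A matrix formed from $r$ fixed vectors $\beta_e^l$ has norm at most $1+(\sqrt r+u)/\sqrt q$, except with probability $e^{-u^2/2}$. Take $u^2=10r\log n$ and a union bound over all subsets. Then $\|\sum_{e\in E}\beta_e^l(\beta_e^l)^\top\|\lesssim1+|E|/q$ for every set $E$. Apply this to $E=\{e:w_e>u\}$ and integrate over $0<u<\max w_e$ to obtain (9).

For (10), by (8) we may normalize the columns of $U_A$. They are then independent unit vectors with second moment matrix $I/q^{|A|}$. The matrix Chernoff inequality [22] bounds $\|U_A\|^2$ by $C(\log n+n/q^{|A|})$. If $|A|\ge m$, then (F4) applies with $\mu\lesssim n/q^m$. Markov's inequality and (6) finish the proof. □

**Lemma 7.** *Condition on $B$ and on the earlier steps of the algorithm. Let $\xi$ be a polynomial of degree at most $2D$ in $(s,z)$, with $\mathbb E\xi^2\le v$. Let $\Phi,\Phi'$ be tensor products of distinct vectors $s^l$, each of dimension at most $d$, where $q\le d\le q^m$. For a fresh batch, except with negligible probability,*

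$$\big\|\hat{\mathbb E}[\xi\,\Phi\Phi'^\top]-\mathbb E[\xi\,\Phi\Phi'^\top]\big\|\le C\sqrt{vd/k}.$$

*Proof.* By (F1) and Hölder's inequality, every fixed $L^r$ norm of $|\xi||\Phi||\Phi'|$ is $O(\sqrt v\,d)$. Discard summands for which this quantity exceeds $\sqrt v\,dn^{1/4}$. Since $k$ is polynomial in $n$, this changes the sample only with negligible probability. It changes the mean by a negligible multiple of $\sqrt v$.

For unit vectors $w,w'$, the variable $\xi\langle\Phi,w\rangle\langle\Phi',w'\rangle$ has second moment at most $Cv$, again by (F1). Apply Bernstein's inequality on $1/4$-nets of the two unit spheres, which have at most $9^d$ points each. Except with probability $e^{-d}$, the operator norm error is at most

$$C\big(\sqrt{vd/k}+\sqrt v\,d^2n^{1/4}/k\big).$$

We have $d\le nq$, $q\le n^{\alpha+o(1)}$ and $k\ge n^{6-o(1)}p$. Thus $k\ge nd^3$ for large $n$, and the first term dominates. □

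*Proof of Lemma 4.* We follow the steps of the algorithm.

*Step 1.* By (1), (7) and Lemma 7, typically

$$\|\hat\Theta_A-U_AU_{A^c}^\top\|\le C\sqrt{n\sigma^{2D}q^m/k}\le C\sqrt{q^{m-1}/n}$$

for $A=A_1,A_2$, with complements taken in $\{1,\dots,2m\}$. This is small. By (10), $\Pi_A-U_AU_A^\top$ is small too.

*Step 2.* Let $G$ be the Gram matrix of the vectors $u_i^{\{2,\dots,m\}}$, and $G_1$ that of the $u_i^1$. Up to a small error, the product of projectors in Step 2 equals $(U_{A_1}\otimes I)\,Z\,(I\otimes U_{A_2})^\top$, where

$$Z=\sum_{i,j}G_{ij}\,(\mathbf e_i\otimes u_j^{m+1})(u_i^1\otimes\mathbf e_j)^\top .$$

By (8) and (10), the terms $i=j$ contribute $YY^\top$ plus a small error, where $Y=U_{\{1,\dots,m+1\}}$.

Let $Z_0$ be the sum of the terms $i\ne j$, and let $G_0$ be $G$ with its diagonal removed. Given the first $m$ blocks, $Z_0$ is a Gaussian matrix series, with

$$\mathbb EZ_0Z_0^\top=\frac1q(G_0^2\circ G_1)\otimes I,\qquad\mathbb EZ_0^\top Z_0=\sum_j\Big(\sum_{i\ne j}G_{ij}^2\,u_i^1(u_i^1)^\top\Big)\otimes\mathbf e_j\mathbf e_j^\top .$$

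Here $\circ$ is the entrywise product. By (8) and (9), the second matrix has norm $\lesssim q^{1-m}(1+n/q)$.

For the first, use $G_0^2\preceq2\|G\|G+4I$. Entrywise multiplication by the positive semidefinite matrix $G_1$ preserves this order, and $G\circ G_1=U_{A_1}^\top U_{A_1}$. By (10), the first matrix has norm $\lesssim(1+n/q^{m-1})/q$. Both bounds are small, so $Z_0$ is small by (F3).

Let $\chi_1,\dots,\chi_n$ be the orthonormal columns of the polar factor of $U_{A_1}$, and put $w_i=u_i^{m+1}/|u_i^{m+1}|$. By (8) and (10), $Y$ differs by a small matrix from the isometry with columns $\chi_i\otimes w_i$. Hence, for some orthonormal basis $\psi_1,\dots,\psi_n$ of $\mathbb R^n$ and some small $\eta>0$,

$$V=\sum_i(\chi_i\otimes w_i)\psi_i^\top+E,\qquad\|E\|\le\eta,\qquad\max_{i\ne j}|\langle w_i,w_j\rangle|\le\eta.\tag{11}$$

The matrix $[V(\mathbf e_1)\cdots V(\mathbf e_q)]$ is the sum of $\sum_i\chi_i(w_i\otimes\psi_i)^\top$, which has norm $1$, and a matrix of Frobenius norm at most $\eta\sqrt n$. It therefore has at most $\eta^2n$ singular values above $2$. It follows that $\sum_i|(I-P)\chi_i|^2\le\eta^2n$. Call $i$ *good* if $|(I-P)\chi_i|^2\le\eta$. All but $\eta n$ nodes are good.

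*Step 3.* Let $\psi$ be any unit vector, and let $F$ be the reshaping of $V\psi$. By (11),

$$FF^\top=\sum_i\langle\psi,\psi_i\rangle^2\chi_i\chi_i^\top+O(\eta)$$

in operator norm, since the cross terms have Frobenius norm at most $\eta$. If the test is passed, one coefficient is at least $0.9-o(1)$ and the others sum to at most $0.1+o(1)$. The resulting singular vector is then within $O(\eta)$ of some $\pm\chi_i$. The rule for discarding duplicates keeps one vector for each node found. Conversely, the test is passed, and node $i$ is found, whenever $|\langle\psi,\psi_i\rangle|\ge0.97$.

Fix a good node $i$, and write the Gaussian draw as $g=\zeta w_i+g^\perp$, with independent components. We have

$$\sum_rV(\mathbf e_r)^\top V(\mathbf e_r)=I,\qquad\sum_rPV(\mathbf e_r)V(\mathbf e_r)^\top P\preceq4I,$$

and these sums do not depend on the orthonormal basis. By (F3), $\|PV(g^\perp)\|\le C_1\sqrt{\log n}$ with probability at least $1/2$, for an absolute constant $C_1$. Independently, $\zeta\ge100C_1\sqrt{\log n}$ with probability at least $n^{-C_2}$, for another absolute constant.

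When both events occur, (11) gives

$$\|PV(g)/\zeta-\chi_i\psi_i^\top\|\le0.01+o(1),$$

and therefore $|\langle\psi,\psi_i\rangle|\ge0.97$. For $C_0\ge C_2+1$, every good node is found with probability $1-o(1)$. Let $\mathcal G$ be the set of nodes found.

*Steps 4 and 5.* By Step 1 and (10), the tensor in Step 4 is within a small distance of $u_i^{\{1,\dots,2m\}}$. Thus $v_i^l-\epsilon_{il}u_i^l$ is small for some signs $\epsilon_{il}$.

Fix $i,l$, and put $A=\{1,\dots,2m\}\setminus\{l\}$ and $v=\bigotimes_{r\in A}v_i^r$. By (1), (7) and Lemma 7, the average in Step 5 typically differs by a small amount from

$$(2m-1)!\sum_j\langle v,u_j^A\rangle .$$

In the sum, the term $j=i$ equals $\prod_{r\in A}\epsilon_{ir}+o(1)$. Since $v$ is within a small distance of $\pm u_i^A$, (8) and (10) show that $\sum_{j\ne i}\langle v,u_j^A\rangle^2$ is small.

For any node $j$, change the sign of $\beta_{jj}$ and of all the errors $z_{jj}$ in the first batch. This preserves the joint law. It leaves Steps 1–4 unchanged, because $S_1$ is even in $x_{jj}$. It reverses the sign of $\langle v,u_j^A\rangle$, because $|A|$ is odd.

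Conditionally on everything except these signs, the sum over $j\ne i$ is thus a series with independent uniform signs and small variance. By (F3) it is small, simultaneously for all $i,l$. Hence $\pi_{il}=\prod_{r\ne l}\epsilon_{ir}$. As $2m$ is even, $\pi_{il}\prod_r\pi_{ir}=\epsilon_{il}$, so Step 5 corrects every sign. □

*Proof of Lemma 5.* The vectors $v_i^r$ are computed from covariates, diagonal entries and independent random draws. They are therefore independent of the edge coefficients. With probability $1-o(1)$,

$$|\langle v_i^r,\beta_e^r\rangle|\lesssim q^{-1/2}\quad\text{for all }i,r\text{ and all edges }e.\tag{12}$$

Fix an ordered pair $i\ne j$ in $\mathcal G$. Call the blocks $1,\dots,D-2$ *anchors*. Put $v^r=v_i^r$ for $r\le a$, and $v^r=v_j^r$ for the other anchors. The *free* blocks are $l,l'$ in the case of $S_3$, and $l$ alone in the case of $S_4$.

*Expansion.* Consider a partition $(A,A',A'')$ of the anchors and free blocks with $|A|=a$ and $|A'|=b$, together with an ordered pair of nodes $i'\ne j'$. Define

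$$y^r=\begin{cases}u_{i'}^r,&r\in A,\\ u_{j'}^r,&r\in A',\\ \beta_{i'j'}^r,&r\in A'',\end{cases}\qquad\lambda=\prod_{r\le D-2}\langle y^r,v^r\rangle .$$

By (1), the conditional means of the two averages in Step 6 are

$$M=2\,a!\,b!\sum\lambda\,y^l(y^{l'})^\top,\qquad\ell=a!\,b!\sum\lambda\,y^l.\tag{13}$$

Each sum runs over the corresponding partitions, whose number is bounded, and over all pairs $(i',j')$.

Call a term *principal* if it assigns the first $a$ anchors to node $i$ and the others to node $j$. There is one principal term if $a>b$, and there are two if $a=b$. In each, $\lambda-1$ is small and the free blocks are assigned to $\beta_{ij}$. Write $\sum'$ for the sum over the nonprincipal terms of a fixed partition.

*Claim. For each partition and each free block $r$,*

$$\Big\|{\sum}'\lambda^2\,y^r(y^r)^\top\Big\|\quad\text{is small.}\tag{14}$$

Let $h,h',h''$ be the numbers of anchors in $A,A',A''$. They sum to $D-2$. Exactly $h''$ free blocks lie in $A\cup A'$, so $h,h'\ge b-h''$.

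Let $w(i')$ and $w'(j')$ be the products of the anchor inner products over $A$ and $A'$, respectively. By (8), (10) and (12), their entries are bounded, and

$$\lambda^2\lesssim q^{-h''}w(i')^2w'(j')^2,\qquad|w|^2\lesssim1+n/q^h,\qquad|w'|^2\lesssim1+n/q^{h'} .$$

Therefore

$$\frac1q{\sum}'\lambda^2\lesssim\frac1q+\frac n{q^m}+\frac{n^2}{q^{D-1}},$$

which is small by (6). In view of (9), it remains to show that the total weight on any one coefficient vector is small. There are three cases.

- If $r\in A''$ and $h''\ge1$, each edge vector occurs at most twice, with weight $\lambda^2\lesssim1/q$.
- If $r\in A''$ and $h''=0$, each edge vector again occurs at most twice. A nonprincipal term assigns some anchor to the wrong node. That factor of $\lambda$ is small by Lemma 4 and (8), and the other factors are bounded.
- If $r\in A$, then $h''\ge1$ and $A'$ contains at most $h''-1$ free blocks. Hence $h'\ge b-h''+1$. The total weight on $u_{i'}^r$ is $\lesssim q^{-h''}|w'|^2\lesssim1/q+n/q^m$. The case $r\in A'$ is the same, since $a\ge b$.

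This proves (14).

*The direction.* Fix a partition for $S_3$ and a block $r_0\in A''$. Changing the sign of $\beta_e^{r_0}$ for one edge $e$ preserves the law and the vectors $v^r$. It reverses exactly the terms with $\{i',j'\}=e$.

Split $\sum'$ according to whether $i'<j'$ or $i'>j'$. Conditionally on everything except these signs, each part is a matrix series with independent uniform signs. Its variance is small by (8) and (14). By (F3), the nonprincipal part of $M$ is small, simultaneously for all $i,j,l$. Thus

$$M=c_0\,\beta_{ij}^l(\beta_{ij}^{l'})^\top+\text{a small matrix},\qquad c_0=2\,a!\,b!\,(1+\mathbf 1_{a=b}).$$

By (7), (F1) and Lemma 7, the sampling error is typically at most $C\sqrt{n^2\sigma^{2D}q/k}\le C\kappa^{-1/2}$. Wedin's theorem gives

$$\min_\pm|\hat y\pm\beta_{ij}^l|\le C\kappa^{-1/2}+o(1).\tag{15}$$

*The sign.* For any edge $e$, change the sign of the whole row $\beta_e$ and of all the errors $z_e$ in the third batch. This preserves the law and the vectors $v^r$. It also preserves $\hat y$, because $S_3$ depends on $x_e$ only through $x_e^2$. It reverses the terms of $\ell$ with $\{i',j'\}=e$, since each contains exactly one factor from $\beta_e$.

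After the same splitting, the nonprincipal part of $\langle\ell,\hat y\rangle$ is a bounded number of series with independent uniform signs. Their variances are at most $\sum'\lambda^2\langle y^l,\hat y\rangle^2$, which is small by (14). These series are uniformly small by (F3). The sampling error of $\ell$ is typically at most $C/\sigma$, by (7) and Lemma 7. Hence

$$\big\langle\hat{\mathbb E}_4[S_4\Psi_{ij}s^l],\hat y\big\rangle=\tfrac12c_0\langle\beta_{ij}^l,\hat y\rangle+o(1).$$

For large $\kappa$, (15) gives $|\langle\beta_{ij}^l,\hat y\rangle|\ge1/2$. Step 6 therefore chooses the correct sign in (15). □

## C Proof of Proposition 2

Write $\mathcal M(x,y)=\max_{t\in T}\langle tx,y\rangle$ and $\tau=\sigma/\sigma_c$.

*Proof of a).* By adding independent noise, we may assume $\tau=\sqrt{1-\delta}$. Fix a sufficiently small $\eta>0$ and put $\lambda=\tau-\eta$. For any unit vector $g\in X$,

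$$\mathcal M(g,x)\le(1-\lambda)\mathcal M(g,Bs)+\mathcal M(g,\lambda Bs+\sigma z).$$

Given $(B,s)$, consider the off-diagonal part of a uniform relabelling of $\lambda Bs+\sigma z$. Since $\lambda<\tau$, (F2) shows that its total variation distance from $N(0,(\sigma^2+\lambda^2|s|^2/p)I)$ has mean $o(1)$.

Under the latter law, a union bound over $T$ bounds the maximal inner product with $g$ by $(1+o(1))\sigma\sqrt{2n\log n}=(\tau+o(1))\sqrt N$, with probability $1-o(1)$. The diagonal part has norm $O_P(\sigma\sqrt n)=o_P(\sqrt N)$. Hence, for $B$ outside a set of probability $o(1)$, and uniformly over unit-vector-valued functions $g(s)$,

$$\mathbb P\Big(\mathcal M(g(s),x)>(1-\lambda)\mathcal M(g(s),Bs)+(\tau+\eta)\sqrt N\ \Big|\ B\Big)=o(1).\tag{16}$$

Take an $\eta^2\sqrt N$-net of $\{B':\|B'\|_F\le2\sqrt N\}$ with at most $e^{C_\eta Np}$ points. For each point put $g_{B'}(s)=B's/|B's|$, using a fixed unit vector if $B's=0$. Define the event

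$$\mathcal E(B')=\big\{\mathcal M(g_{B'}(s),x)\ge(1-4\eta)\sqrt N\big\}.$$

For the net point nearest to $B$, Markov's inequality gives $|(B'-B)s|\le\eta\sqrt N$ with probability at least $1-\eta^2$. In that case $\langle g_{B'}(s),Bs\rangle\ge|Bs|-2\eta\sqrt N$. Also $|Bs|^2/N\to1$ in $L^1$ and $\sigma=o(\sqrt N)$. Thus, for $B$ outside a set of probability $o(1)$, this point satisfies $\mathbb P(\mathcal E(B')\mid B)\ge1-\eta$.

Choose the net point $\hat B$ whose event has the largest empirical frequency. By Hoeffding's inequality, $k=C'_\eta Np$ observations ensure, with probability $1-o(1)$, that $\mathcal E(\hat B)$ has probability at least $1-3\eta$ for a new observation. By (16), with probability at least $1-4\eta$ over $s$,

$$\mathcal M(g_{\hat B}(s),Bs)\ge\frac{1-\tau-5\eta}{1-\tau+\eta}\sqrt N .$$

The predictor $[\sqrt N\,g_{\hat B}(s)]$ therefore has risk at most $C_\delta\eta+o(1)$. Taking $\eta$ small enough proves a). □

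*Proof of b).* Under the correlated law in (F2) with $\rho^2=(4-\eta)\log n/n$, the maximal inner product of the two arrays is at least $(1-o(1))\rho N$ with probability $1-o(1)$. By (F2), the same holds for independent arrays.

Let $B^\circ$ be an independent copy of $B$. Given $s$, the graphs $B^\circ s$ and $x$ are independent isotropic Gaussians. Their diagonals contribute $O_P(\sigma n)=o_P(\tau N)$ to any inner product. Since $\eta$ is arbitrary,

$$\mathcal M(B^\circ s,x)\ge(1-o_P(1))\,\tau N .$$

The negative part of the left side is at most $|\langle B^\circ s,x\rangle|$, whose mean is $O(\sigma\sqrt N)=o(\tau N)$. The same lower bound therefore holds for its average over the sample. Evaluating the least squares criterion at $\tau B^\circ$ shows that its minimum is at most

$$\sum_i|x_i|^2-(1-o_P(1))\,k\tau^2N .$$

A global minimizer $\tilde B$ is the ordinary least squares fit to its optimally aligned responses. The minimum thus equals $\sum_i|x_i|^2-\sum_i|\tilde Bs_i|^2$. Since $k/p\to\infty$, the matrix $k^{-1}\sum_is_is_i^\top$ is within $o_P(1)$ of $I_p$ in operator norm. It follows that $\|\tilde B\|_F\ge(1-o_P(1))\tau\sqrt N$. Finally,

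$$\mathbb E_s\,d^2_{X/T}([\tilde Bs],[Bs])\ge\mathbb E_s\big(|\tilde Bs|-|Bs|\big)^2\ge\big(\|\tilde B\|_F-\|B\|_F\big)^2 .$$

Since $\|B\|_F=(1+o_P(1))\sqrt N$, this proves b). □

## References

[1] A. Calissano, A. Feragen, S. Vantini, Graph-valued regression: prediction of unlabelled networks in a non-Euclidean graph-space, MOX Report, Politecnico di Milano (2021).

[2] B. J. Jain, K. Obermayer, Structure spaces, Journal of Machine Learning Research 10 (2009) 2667–2714.

[3] L. Steyer, A. Stöcker, S. Greven, Regression in quotient metric spaces with a focus on elastic curves, arXiv:2305.02075.

[4] D. G. Mixon, T. Needham, N. Willey, Certifiably correct Fréchet means in orbit spaces, arXiv:2610.24191.

[5] L. Ganassali, Sharp threshold for alignment of graph databases with Gaussian weights, arXiv:2010.16295.

[6] Y. Wu, J. Xu, S. H. Yu, Testing correlation of unlabeled random graphs, Annals of Applied Probability 33 (2023); arXiv:2008.10097.

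[7] L. Vassaux, L. Massoulié, The feasibility of multi-graph alignment: a Bayesian approach, arXiv:2502.17142.

[8] B. Even, L. Ganassali, Statistical-computational gap in multiple Gaussian graph alignment, arXiv:2512.00610.

[9] S. Dan, Two-sample testing for random graphs without vertex correspondence, arXiv:2610.07503.

[10] E. Abbe, J. M. Pereira, A. Singer, Estimation in the group action channel, arXiv:1801.04366.

[11] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, A. S. Wein, Estimation under group actions: recovering orbits from invariants, Applied and Computational Harmonic Analysis 66 (2023).

[12] E. Romanov, T. Bendory, O. Ordentlich, Multi-reference alignment in high dimensions: sample complexity and phase transition, arXiv:2007.11482.

[13] A. Abid, A. Poon, J. Zou, Linear regression with shuffled labels, arXiv:1705.01342.

[14] S. Gong, Y. Wu, J. Xu, The broken-sample problem revisited II: detecting hidden linear dependencies, arXiv:2611.29186.

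[15] C. Mao, Y. Wu, J. Xu, S. H. Yu, Testing network correlation efficiently via counting trees, Annals of Statistics 52 (2024).

[16] M. Janzamin, H. Sedghi, A. Anandkumar, Score function features for discriminative learning: matrix and tensor framework, arXiv:1412.2863.

[17] S. B. Hopkins, T. Schramm, J. Shi, A robust spectral algorithm for overcomplete tensor decomposition, in: Conference on Learning Theory, 2019; arXiv:2203.02790.

[18] T. Ma, J. Shi, D. Steurer, Polynomial-time tensor decompositions with sum-of-squares, in: Symposium on Foundations of Computer Science, 2016.

[19] T. Schramm, D. Steurer, Fast and robust tensor decomposition with applications to dictionary learning, in: Conference on Learning Theory, 2017.

[20] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

[21] T. M. Cover, J. A. Thomas, Elements of Information Theory, 2nd edition, Wiley, 2006.

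[22] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Foundations of Computational Mathematics 12 (2012) 389–434.

[23] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in: Compressed Sensing: Theory and Applications, Cambridge University Press, 2012, pp. 210–268.
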